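# Fluctuations of errors in approximation of random classifiers by deep perceptron networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the error of the best approximation of a random classifier on $m$ points fluctuates. The method of bounded differences gives the order $\sqrt m$ for every approximating set. We show that deep networks are far more predictable, and that they become more so as they grow. For Heaviside networks with $W$ parameters on a grid, the number of misclassified points fluctuates by $\sqrt{m/W}$, up to logarithmic factors, for most $W$ up to order $m/\log m$. The same holds when a bounded number of consecutive layers contain ramp, rectified linear, or rectified power units. For every prescribed error, the least size of a deep ReLU network attaining it lies within $O(\log m)$ of a deterministic value. We also treat noisy versions of a fixed classifier, and we show that the circuit complexity of a random Boolean function of $d$ variables fluctuates by $O(d)$.

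**Keywords:** Approximation by deep networks; Random classifiers; Superconcentration; Small-bias distributions; Expanders; Growth functions

## 1. Introduction

The ability of a network to fit randomly labeled data is a standard measure of its capacity. On a finite domain, it can be described by the least error attainable with a given number of parameters, or by the least number of parameters needed for a given error. Their orders of magnitude have been studied through VC-dimension and memorization constructions (Bartlett, Harvey, Liaw, & Mehrabian, 2019; Vardi, Yehudai, & Shamir, 2022; Yang & Yang, 2026). Much less is known about how they vary from one random classifier to another.

Kůrková and Sanguineti (2023, 2025) proved that, for product probabilities, errors of approximation by sufficiently small deep perceptron networks are almost deterministic. For piecewise linear networks with $W$ parameters and effective depth $\bar L$ on $m$ points, their argument confines the number of misclassified points to an interval of length of order $\sqrt{m\bar LW\ln m}$. They suggested that larger or deeper networks might behave less deterministically. However, this interval accounts for two effects: the improvement of the typical error, and the fluctuation around it. The inequality of McDiarmid (1989), applied directly to the distance from the approximating set, bounds the second effect by $O(\sqrt m)$ for every architecture.

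To our knowledge, no smaller bound has been available for deep networks. The same inequality was applied to the circuit complexity of a random Boolean function of $d$ variables by Golovnev et al. (2019), where it gives a window of length $2^{d/2}$ up to a polynomial factor. Fluctuations smaller than such general inequalities predict are called *superconcentration* (Chatterjee, 2014). The closest result of this kind in neurocomputing concerns a single unit: the storage capacity of the symmetric binary perceptron on Gaussian inputs has an at most logarithmic critical window (Altschuler, 2023). Its proof uses second moment computations that are not available for deep networks.

In this paper, we ask *how deterministic the approximation error really is, and how this depends on the size of the network*. We show that, for most $W$, its fluctuations have order $\sqrt{m/W}$ up to logarithmic factors. In particular, a network can misclassify more than $m/4$ points while their number is predictable to within a power of $\ln m$. We also show that, for every prescribed error, the size needed to attain it is predictable to within a power of $\ln m$.

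The proofs do not locate the typical error or the typical size. They use the fact that a deep network can implement, with very few additional parameters, one step of a rapidly mixing random walk on the set of all classifiers. Each such addition doubles the odds that a random classifier is approximated with a given accuracy.

Section 2 introduces notation and the classes of networks. Section 3 states bounds for general increasing sequences of approximating sets. Section 4 contains the main results on networks. All theorems are proved in Section 5, and Section 6 discusses their scope.

## 2. Preliminaries

### 2.1. Approximation errors and their windows

Let $X\subset\mathbb R^d$ have $m\ge2$ points, and let $\mathcal S(X)$ be the set of functions $X\to\{-1,1\}$. We write $\operatorname{dist}(f,h)$ for the number of points where $f$ and $h$ differ, and $f^x$ for $f$ with its value at $x$ reversed. For nonempty $\mathcal H\subset\mathcal S(X)$, put
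$$\operatorname{err}(f,\mathcal H):=\min_{h\in\mathcal H}\operatorname{dist}(f,h).$$
The $l_1$- and $l_2$-distances of $f$ from $\mathcal H$ are $2\operatorname{err}(f,\mathcal H)$ and $2\sqrt{\operatorname{err}(f,\mathcal H)}$.

For an integer-valued random variable $Z$ and $0<\varepsilon\le1/2$, the *window* $\omega_\varepsilon(Z)$ is the least length of a closed interval containing $Z$ with probability at least $1-\varepsilon$. For every product probability and every $\mathcal H$, McDiarmid's inequality gives
$$\omega_\varepsilon(\operatorname{err}(f,\mathcal H))\le\sqrt{2m\ln(2/\varepsilon)}.\tag{1}$$

The geometry of the domain enters our bounds only through
$$\Delta:=\frac{\max_{x,y\in X}\|x-y\|_\infty}{\min_{x\ne y\in X}\|x-y\|_\infty},\qquad b:=\lceil\log_2(d\Delta+1)\rceil .$$
For a *grid* $X=\{0,\dots,q-1\}^d$, we have $d+b=O(\ln m)$. For $m$ independent uniform points of $[0,1]^d$, we have $\Delta\le m^3$, and hence $b=O(\ln(md))$, with probability at least $1-1/m$.

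### 2.2. Deep perceptron networks

A network consists of units arranged in layers. Each unit applies an activation function to an affine combination of some input coordinates and some units from any of the earlier layers. The *number of parameters* is the number of connections plus the number of units, each unit having one bias. The single output unit has the activation $\operatorname{sgn}$, with $\operatorname{sgn}(0)=1$.

Throughout, $\psi$ is either the *ramp sigmoid* $\min(1,\max(0,t))$ or a *rectified power* $\rho_k(t)=\max(0,t)^k$ with an integer $k\ge1$. Thus $\rho_1$ is the ReLU. For the ramp we set $k=1$. The letters $C,c$ denote positive constants depending only on $k$, whose values may change from line to line.

We consider two families of subsets of $\mathcal S(X)$. In both, the weights are arbitrary real numbers and the graph may vary.

- $\mathcal N_\psi(W)$ consists of the classifiers computed by networks of any depth with at most $W$ parameters, all of whose hidden units have the activation $\psi$.
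- $\mathcal M_\psi(L,W)$ consists of the classifiers computed by networks with at most $W$ parameters, hidden activations $\psi$ or $\operatorname{sgn}$, and *analog depth* at most $L$. This means that some block of $L$ consecutive layers contains both ends of every connection leaving a $\psi$-unit.

The second family includes all $\psi$-networks of depth $L$, and it allows signum layers before and after them. The Heaviside function is $(1-\operatorname{sgn}(-t))/2$. Hence $\mathcal M_\psi(1,W)$ is exactly the class of Heaviside networks of unrestricted depth with at most $W$ parameters. We put
$$\Lambda:=L\ln(md)+L^2\ln k .$$

Each of these sets contains the two constant classifiers. Each is closed under negation, because $-\operatorname{sgn}(g)=\operatorname{sgn}(-g-\eta)$ on $X$ for small $\eta>0$. For large $W$, each equals $\mathcal S(X)$: project $X$ injectively onto a line and combine step functions, which $\psi$-units also compute on finite sets (Section 5.3).

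## 3. Probabilistic bounds for growing sets of classifiers

### 3.1. Mixing scales

Let $\Omega$ be either $\mathcal S(X)$ or a *sphere* $\{f:\operatorname{dist}(f,h_0)=K\}$, and let $f$ be uniformly distributed on $\Omega$. The first case models the absence of prior knowledge. The second arises from noisy versions of a classifier $h_0$.

A *scale* is a sequence $\mathcal H_1\subset\mathcal H_2\subset\cdots$ of nonempty sets with union $\mathcal S(X)$. For an integer $r\geq0$, the *least size* needed for error $r$ is
$$W_r(f):=\min\{W:\operatorname{err}(f,\mathcal H_W)\le r\}.$$

For a positive integer $w$, we call a scale *$w$-mixing on $\Omega$* if there is a random bijection $\tau$ of $\mathcal S(X)$ with the following properties.

**(M1)** Every realization of $\tau$ preserves $\operatorname{dist}$, maps $\Omega$ onto $\Omega$, and maps $\mathcal H_W$ into $\mathcal H_{W+w}$ for every $W$.

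**(M2)** The operator $T\phi(f):=\mathrm E_\tau\,\phi(\tau f)$ satisfies $\|T\phi\|^2\le\frac12\|\phi\|^2$ for every $\phi\in L^2(\Omega)$ with mean zero.

### 3.2. Upper and lower bounds on windows

**Theorem 3.1.** *Let $(\mathcal H_W)$ be $w$-mixing on $\Omega$, and let $f$ be uniform on $\Omega$.*

*(i) For every integer $r\ge0$ there is $W^*$ such that, for all integers $j\ge1$,*
$$\mathrm P\big[\,|W_r(f)-W^*|>jw\,\big]\le2^{1-j}.$$

*(ii) Suppose that $\pm h_0\in\mathcal H_W$, where $h_0$ is the center of the sphere, or any classifier if $\Omega=\mathcal S(X)$. Then, for $0<\varepsilon\le1/2$,*
$$\sum_{V=W}^{2W}\omega_\varepsilon\big(\operatorname{err}(f,\mathcal H_V)\big)\le w\Big\lceil2\log_2\frac2\varepsilon\Big\rceil\sqrt{m\ln\frac{2\operatorname{card}\mathcal H_{2W}}{\varepsilon}} .$$

The square root in (ii) is what a union bound gives for a single window. For a mixing scale, nearly the same quantity bounds the *sum* of $W+1$ windows.

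The complementary lower bound holds for all approximating sets. It is essentially known: it follows from Kane's (2014) estimate of the average sensitivity of intersections of half-spaces (see also O'Donnell, Servedio, & Tan, 2019). We include his argument in the form we need.

**Proposition 3.2.** *For nonempty $\mathcal H\subset\mathcal S(X)$, $f$ uniform on $\mathcal S(X)$, and $0<\varepsilon\le1/2$,*
$$\omega_\varepsilon\big(\operatorname{err}(f,\mathcal H)\big)\ge\frac1{23}\sqrt{\frac m{\ln(1+\operatorname{card}\mathcal H)}}-1 .$$

## 4. Fluctuations for deep perceptron networks

### 4.1. Bounds for the uniform probability

Our first result concerns the size needed to attain a prescribed error. The case $r=0$ is exact memorization.

**Theorem 4.1.** *Let $X\subset\mathbb R^d$ have $m\ge2$ points. The following scales are $w$-mixing on $\mathcal S(X)$:*

*(a) $\mathcal H_W=\mathcal N_\psi(W)$, with $w\le C(d+b)$;*

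*(b) $\mathcal H_W=\mathcal M_\psi(L,W)$ for any $L\ge1$, with $w\le Cb(d+b)$.*

*In both cases, for every integer $r\ge0$ there is $W^*$ such that a uniformly random classifier satisfies*
$$\mathrm P\big[\,|W_r(f)-W^*|>jw\,\big]\le2^{1-j},\qquad j=1,2,\dots\tag{2}$$

The second result concerns the error at a prescribed size.

**Theorem 4.2.** *Let $f$ be uniform on $\mathcal S(X)$, let $Z_V:=\operatorname{err}(f,\mathcal M_\psi(L,V))$, and let $w$ be as in Theorem 4.1(b). For all $W\ge1$ and $m^{-W}\le\varepsilon\le1/2$,*
$$\frac1W\sum_{V=W}^{2W}\omega_\varepsilon(Z_V)\le Cw\ln(1/\varepsilon)\sqrt{\frac{\Lambda m}W}.\tag{3}$$
*For every $V\ge1$ and $0<\varepsilon\le1/2$,*
$$\omega_\varepsilon(Z_V)\ge c\sqrt{\frac m{\Lambda V}}-1.\tag{4}$$

By Markov's inequality, all but a fraction $\theta$ of the sizes $V\in[W,2W]$ have a window at most $1/\theta$ times the right-hand side of (3). Suppose that $d$, $b$, $L$, and $\ln(1/\varepsilon)$ are bounded by powers of $\ln m$, and that $W\le cm/\Lambda$. Then (3) and (4) show that the window has order $\sqrt{m/W}$, up to logarithmic factors, for most sizes in $[W,2W]$.

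### 4.2. Bounds for non-uniform probabilities

Next, we consider product probabilities that favor the neighborhood of one classifier. For them, the standard deviation of the error does have order $\sqrt m$. However, superconcentration returns once a single statistic of $f$ is known.

**Theorem 4.3.** *Let $X=\{0,1\}^d$ with $d\ge4$, let $h_0\in\mathcal M_\psi(1,W_0)$, and let $0<p<1/2$. Let $f$ be obtained by reversing each value of $h_0$ independently with probability $p$. Put $K:=\operatorname{dist}(f,h_0)$ and $Z_V:=\operatorname{err}(f,\mathcal M_\psi(L,V))$.*

*(i) Conditionally on any value of $K$, the scale $\mathcal M_\psi(L,\cdot)$ satisfies (2), and it satisfies (3) for $W\ge W_0$, with $w\le C(d^3+W_0)$. Here $W^*$ may depend on $K$.*

*(ii) There is $c_p>0$, depending only on $p$ and $k$, such that, without conditioning,*
$$\operatorname{Var}Z_V\ge\tfrac14\,p(1-p)\,m\qquad\text{whenever } W_0\le V\le c_p\,m/\Lambda .$$

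For constant $h_0$, the theorem describes independent, identically distributed labels with unequal class probabilities. The error is then nearly a function of the number of positive labels alone.

### 4.3. Consequences for some domains and types of units

The method also applies to discrete models, including networks built only from ReLU units with ternary weights.

**Corollary 4.4.** *Let $X=\{0,1\}^d$ and let $f$ be uniform on $\mathcal S(X)$. Let $\mathcal H_W$ be the set of classifiers computed either by Boolean circuits with at most $W$ arbitrary two-input gates, or by ReLU networks of any depth with at most $W$ parameters, all in $\{-1,0,1\}$. Then (2), (3), and (4) hold for this scale, with $w=O(d)$ and with $\Lambda$ replaced by $d$. In particular, the circuit complexity of a random Boolean function of $d$ variables has standard deviation $O(d)$.*

Table 1 collects the upper bounds for grids.

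**Table 1.** Orders of upper bounds on windows, for the uniform probability and fixed $\varepsilon$.

| Model | Window of the least size | Average window of the error |
|---|---|---|
| Heaviside, any depth | $\ln^2m$ | $\sqrt{m/W}\,\ln^{5/2}m$ |
| ReLU or ramp with signum, analog depth $L$ | $\ln^2m$ | $\sqrt{Lm/W}\,\ln^{5/2}m$ |
| ReLU, ramp, or $\rho_k$ alone, any depth | $\ln m$ | only (1) |
| Circuits or ternary ReLU on $\{0,1\}^d$ | $\ln m$ | $\sqrt{m/W}\,\ln^{3/2}m$ |

These windows are much smaller than the quantities they contain. By Hoeffding's inequality,
$$\mathrm P[\operatorname{err}(f,\mathcal H)\le m/4]\le e^{-m/8}\operatorname{card}\mathcal H .\tag{5}$$
Combine this with Lemma 5.3 below and the inclusion $\mathcal N_\psi(W)\subset\mathcal M_\psi(W,W)$. On a grid and for $r\le m/4$, we obtain $W^*\ge cm/\ln m$ for Heaviside networks and $W^*\ge c\sqrt{m/\ln m}$ for ReLU networks.

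Similarly, take Heaviside networks on a large grid, with $W=\lfloor cm/\ln m\rfloor$ and $c$ small. For every $V\in[W,2W]$, more than $m/4$ points are misclassified with probability $1-e^{-cm}$. Yet for 99% of these sizes, the number of misclassified points lies in a fixed interval of length $O(\ln^4m)$ with probability at least $1-1/m$.

Shallow networks need not satisfy (3). For $X=\{0,\dots,m-1\}$, networks whose output unit reads only one hidden layer of $n$ Heaviside units compute exactly the classifiers with at most $n$ sign changes. Let $0.4m\le n\le0.45m$, and let $J$ be the number of sign changes of $f$. It has the binomial distribution with parameters $m-1$ and $1/2$.

Reversing one value removes at most two sign changes. Conversely, split $X$ into consecutive triples. With probability tending to one, $(1/12+o(1))m$ of them alternate, and reversing the middle value of each removes exactly two sign changes. At most $(0.05+o(1))m$ reversals are needed. So the error equals $\lceil(J-n)/2\rceil$ with probability tending to one, and its window has order $\sqrt m$ throughout this range of $n$.

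## 5. Methods and proofs

### 5.1. Expansion and proof of Theorem 3.1

Put $F_W(r):=\mathrm P[\operatorname{err}(f,\mathcal H_W)\le r]$, and define the *odds*
$$O_W(r):=\frac{F_W(r)}{1-F_W(r)}\in[0,\infty].$$
Both are nondecreasing in $W$ and in $r$. The next lemma uses the computation behind the expander mixing lemma (Alon & Chung, 1988).

**Lemma 5.1.** *For a $w$-mixing scale, $O_{W+w}(r)\ge2\,O_W(r)$ for all $W$ and $r$.*

**Proof.** Let
$$A=\{f\in\Omega:\operatorname{err}(f,\mathcal H_W)\le r\},\qquad B=\{f\in\Omega:\operatorname{err}(f,\mathcal H_{W+w})>r\},$$
with probabilities $\alpha$ and $\beta$. The claim is trivial if $\alpha\beta=0$. Otherwise $0<\alpha,\beta<1$, because $A$ and $B$ are disjoint.

By (M1), $\operatorname{err}(\tau f,\mathcal H_{W+w})\le\operatorname{err}(f,\mathcal H_W)$. So $\tau$ never maps a point of $A$ into $B$. Since $T$ preserves constants and means,
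$$0=\langle1_A,T1_B\rangle=\alpha\beta+\langle1_A-\alpha,\;T(1_B-\beta)\rangle .$$
The Cauchy–Schwarz inequality and (M2) give $\alpha^2\beta^2\le\frac12\alpha(1-\alpha)\beta(1-\beta)$. This is the inequality $(1-\beta)/\beta\ge2\alpha/(1-\alpha)$. □

**Proof of Theorem 3.1.** (i) We have $\mathrm P[W_r(f)\le W]=F_W(r)$. Let $W^*$ be the least $W$ with $O_W(r)\ge1$. By Lemma 5.1, $O_{W^*+jw}(r)\ge2^j$, and so $\mathrm P[W_r(f)>W^*+jw]\le2^{-j}$.

For the other tail, put $V=W^*-1-jw$. If $V<1$, the event $W_r(f)\le V$ is empty. Otherwise,
$$F_V(r)\le O_V(r)\le2^{-j}O_{W^*-1}(r)<2^{-j}.$$

(ii) Put $\eta=\varepsilon/2$ and $j=\lceil2\log_2(1/\eta)\rceil$, and let
$$I_V:=\{r\in\mathbb Z:\eta<F_V(r)<1-\eta\}.$$
Let $a$ be the least integer with $F_V(a)>\eta$, and $a'$ the least with $F_V(a')\ge1-\eta$. The error lies in $[a,a']$ with probability at least $1-\varepsilon$, and $a'-a=\operatorname{card}I_V$. So it suffices to bound $\sum_{V=W}^{2W}\operatorname{card}I_V$.

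If $r\in I_V$ and $V'\ge V+jw$, then Lemma 5.1 gives $O_{V'}(r)\ge2^j\eta\ge1/\eta$, and thus $r\notin I_{V'}$. Hence *each integer belongs to at most $jw$ of the sets $I_V$*.

It remains to bound the size of their union. We claim that there is a number $\mu$ such that $\operatorname{err}(f,\mathcal H_W)\le\mu$ on $\Omega$ and
$$\mathrm P[\operatorname{dist}(f,h)\le\mu-t]\le e^{-t^2/m}\qquad\text{for all }h\in\mathcal S(X),\ t>0.\tag{6}$$

For $\Omega=\mathcal S(X)$, take $\mu=m/2$ and use Hoeffding's inequality. For a sphere, we may assume $K\le m/2$, after replacing $h_0$ by $-h_0$ if necessary. Take $\mu=K$. The case $K=0$ is trivial. Otherwise, with $D=\operatorname{dist}(h,h_0)$, we have $\operatorname{dist}(f,h)=K+D-2J$. Here $J$ is hypergeometric with $K$ draws and mean $KD/m\le D/2$. By Hoeffding's (1963) inequality for sampling without replacement, the probability in (6) is at most
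$$\mathrm P[J\ge\mathrm EJ+t/2]\le e^{-t^2/(2K)}\le e^{-t^2/m}.$$

Now let $r\in I_V$ with $W\le V\le2W$. Since $F_W(r)<1$, we have $r\le\mu-1$. Since $F_{2W}(r)>\eta$, (6) and a union bound give
$$\mu-r<t_0:=\sqrt{m\ln(\operatorname{card}\mathcal H_{2W}/\eta)}.$$
The interval $(\mu-t_0,\mu-1]$ contains at most $t_0$ integers. Therefore $\sum_{V=W}^{2W}\operatorname{card}I_V\le jw\,t_0$. □

Comparing windows along a sequence of models is reminiscent of Heckel (2021), who used such a comparison in the opposite direction, to prove non-concentration of the chromatic number.

### 5.2. Edge boundaries and proof of Proposition 3.2

Let $N=\operatorname{card}\mathcal H$, fix an order on $\mathcal H$, and let $r\ge1$. Put $U=\{f:\operatorname{err}(f,\mathcal H)\le r-1\}$. For $f\in U$, let $h_f$ be the first element of $\mathcal H$ within distance $r-1$ of $f$, and set $\gamma(f,x):=f(x)h_f(x)$.

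If $f\in U$ and $f^x\notin U$, then $\gamma(f,x)=1$. If both $f$ and $f^x$ lie in $U$, then $\gamma(f,x)+\gamma(f^x,x)\ge0$. Indeed, if both terms were $-1$, then each of $h_f,h_{f^x}$ would be within distance $r-1$ of both $f$ and $f^x$. This would force $h_f=h_{f^x}$, and the two terms would have opposite signs.

Hence the number of edges of the Hamming cube leaving $U$ is at most $\sum_{f\in U}\sum_xf(x)h_f(x)$. Every classifier with error exactly $r$ has at least $r$ neighbors in $U$. The standard bound on the maximum of $N+1$ subgaussian variables now gives
$$r\,\mathrm P[\operatorname{err}(f,\mathcal H)=r]\le\mathrm E\max\Big(0,\ \max_{h\in\mathcal H}\sum_xf(x)h(x)\Big)\le\sqrt{2m\ln(N+1)} .$$

The proposition is trivial if $\ln(N+1)>m/400$. Otherwise, (5) gives $\mathrm P[\operatorname{err}(f,\mathcal H)\le m/4]\le1/4$. Each value above $m/4$ has probability at most $4\sqrt{2\ln(N+1)/m}$. So an interval of length $\omega$ and probability at least $1/2$ satisfies
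$$4(\omega+1)\sqrt{2\ln(N+1)/m}\ge1/4 .$$
The claim follows from $16\sqrt2<23$. □

### 5.3. Small bias and proof of Theorem 4.1

We take for $\tau$ the multiplication by a random classifier with *small bias* (Naor & Naor, 1993). The connection between small bias and expansion is classical (Alon & Roichman, 1994). The following construction and its analysis adapt the sampler of Thorup (2018) to real inputs.

Translating and rescaling the inputs changes only weights and biases. So we may assume that $X\subset[0,\Delta]^d$ and that $\|x-y\|_\infty\ge1$ for distinct $x,y\in X$. Let $a_0,\dots,a_d,t$ be independent and uniform on $[0,1)$, and define
$$z(x):=a_0+\sum_{i=1}^da_ix_i\in[0,2^b),\qquad u(x):=z(x)-\lfloor z(x)\rfloor,\qquad s(x):=\operatorname{sgn}(u(x)-t).$$

**Lemma 5.2.** *For every nonempty $Y\subset X$, we have $\big|\mathrm E\prod_{x\in Y}s(x)\big|\le7/8$.*

**Proof.** Let $n=\operatorname{card}Y$. For $x\in Y$, let $\delta_x$ be the distance in $\mathbb R/\mathbb Z$ from $u(x)$ to the nearest of the $n$ points $0$ and $u(y)$, $y\in Y\setminus\{x\}$.

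The variable $u(x)$ is uniform. For $y\ne x$, choose $i$ with $\ell:=|x_i-y_i|\ge1$. Given the other coefficients, $z(x)-z(y)$ is uniform on an interval of length $\ell$. So its density modulo 1 is at most $\lceil\ell\rceil/\ell\le2$. It follows that $\mathrm P[\delta_x\le\delta]\le4n\delta$, and hence $\mathrm E\delta_x\ge1/(8n)$.

Fix $a_0,\dots,a_d$. The intervals $(u(x)-\delta_x/2,\ u(x)+\delta_x/2)$, $x\in Y$, are disjoint subsets of $[0,1]$. As a function of $t$, the product $\prod_{y\in Y}s(y)$ takes one sign on the left half of each interval and the opposite sign on its right half. Thus each sign has probability at least $\sum_{x\in Y}\mathrm E\delta_x/2\ge1/16$. □

**Proof of Theorem 4.1.** Let $s_1,s_2,s_3$ be independent copies of $s$, and put $\tau f:=fs_1s_2s_3$. This is a distance-preserving bijection of $\mathcal S(X)$. The functions $\chi_Y(f)=\prod_{x\in Y}f(x)$, $Y\subset X$, form an orthonormal basis of $L^2(\mathcal S(X))$, and
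$$T\chi_Y=(\mathrm E\chi_Y(s))^3\chi_Y .$$
Since $(7/8)^6<1/2$, Lemma 5.2 gives (M2). To verify (M1), we extend a network computing $h$ to one computing $hs_1s_2s_3$.

*Case (b).* The binary digits $\beta_{b-1},\dots,\beta_0$ of $\lfloor z\rfloor$ are given by
$$z_b=z,\qquad\beta_i=\tfrac12\big(1+\operatorname{sgn}(z_{i+1}-2^i)\big),\qquad z_i=z_{i+1}-2^i\beta_i,\tag{7}$$
and $s=\operatorname{sgn}(z_0-t)$. Each $z_i$ is an affine function of $x$ and of the digits already computed. So $s$ is computed by $b+1$ signum units, each with at most $d+b+1$ parameters. The product of two signs $v,v'$ requires nine further parameters:
$$vv'=\operatorname{sgn}\big(\operatorname{sgn}(v+v'-1)+\operatorname{sgn}(-v-v'-1)+1\big).\tag{8}$$
We place all new units after the old output unit. They read only input coordinates and signum units, so the analog depth does not increase. Thus (M1) holds with $w=3(b+1)(d+b+1)+27$.

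*Case (a).* Let the old output unit compute $\operatorname{sgn}(g)$. Replace it by the hidden unit $y=\psi(-g)$, which has the same number of parameters. Then $h=\operatorname{sgn}(-y)$, because $y=0$ when $g\ge0$ and $y>0$ otherwise.

Append a unit computing $\operatorname{sgn}(-y)$, three copies of the computation of $s$ by (7), and three products (8). This time, compute each $z_i$ in a separate unit with the identity activation. The appended part then has $O(d+b)$ parameters.

Each appended hidden unit receives only finitely many values $v$ on $X$. On such a set, its activation is an affine combination of at most $k+1$ functions of the form $\psi(Av+B)$:

- *Identity.* For the ramp, rescale the values into $[0,1]$. For $\rho_k$ and large $B$, the functions $\rho_k(v+B+i)=(v+B+i)^k$, $i=0,\dots,k$, span the polynomials of degree at most $k$.
- *Signum.* Let $\kappa$ be the ramp itself, or the $k$th finite difference of $\rho_k$ divided by $k!$. It equals 0 on a left half-line and 1 on a right half-line. So $\operatorname{sgn}(v)=2\kappa(A(v+\eta))-1$ on the finite set, for small $\eta>0$ and then large $A$.

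These substitutions multiply the number of *appended* parameters by at most $(k+1)^2$ and leave the rest of the network unchanged. Thus (M1) holds with $w\le C(d+b)$.

In both cases, (2) follows from Theorem 3.1(i). □

### 5.4. Growth functions and proof of Theorem 4.2

We count classifiers by the layerwise method of Bartlett, Maiorov, and Meir (1998) and Bartlett et al. (2019). It rests on the following bound (Anthony & Bartlett, 1999, Theorem 8.3): $N$ polynomials of degree at most $D\ge1$ in $n\le N$ real variables generate at most
$$2(2eND/n)^n\tag{9}$$
sign vectors in $\{-1,1\}^N$.

**Lemma 5.3.** *For all $L,W\ge1$, we have $\ln\operatorname{card}\mathcal M_\psi(L,W)\le C\Lambda W$.*

**Proof.** For $W\ge m$, use $\operatorname{card}\mathcal S(X)=2^m$. Let $W<m$. Delete empty layers and $\psi$-units without outgoing connections. We may then assume that $L\le W$ and that all $\psi$-units lie in the analog block.

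There are $\exp(O(W\ln(md)))$ choices of a topologically ordered graph, of the activations, and of the position of each unit (before the block, in one of its layers, or after it). Fix one choice. We count the possible values on $X$ of all signum units, proceeding from the inputs.

A unit outside the block reads only input coordinates and earlier signum units. Suppose that their values are fixed and that the unit has $q$ parameters. By (9), it computes at most $2(2em)^q$ functions on $X$. Together, these units contribute a factor $\exp(O(W\ln m))$.

For the block, fix the values of the units preceding it, and partition its parameter space layer by layer. On each cell obtained from the first $l-1$ layers, the argument of each activation in layer $l$, at each point of $X$, is a polynomial in the parameters. Its degree is at most $1+k+\dots+k^{l-1}\le Lk^L$. Compare these arguments with the breakpoints 0 and 1. This involves at most $2mW$ polynomials in at most $W$ variables. By (9), the cell splits into at most $2(4emLk^L)^W$ parts. On each part, the outputs of layer $l$ are polynomials, and those of its signum units are constant.

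So the block contributes a factor of at most $\big(2(4emLk^L)^W\big)^L\le\exp(C\Lambda W)$. □

**Proof of Theorem 4.2.** By Theorem 4.1(b), we can apply Theorem 3.1(ii) with $h_0\equiv1$. For $m^{-W}\le\varepsilon\le1/2$, Lemma 5.3 gives
$$\ln\big(2\operatorname{card}\mathcal M_\psi(L,2W)/\varepsilon\big)\le C\Lambda W .$$
Also $\lceil2\log_2(2/\varepsilon)\rceil\le C\ln(1/\varepsilon)$. Dividing by $W$ gives (3). Proposition 3.2 and Lemma 5.3 give (4). □

### 5.5. Reversible circuits and proof of Theorem 4.3

Multiplication by a classifier does not preserve spheres, so we permute the domain instead. A *random reversible gate* is the permutation of $X=\{0,1\}^d$ that applies a uniformly random permutation of $\{0,1\}^3$ to three randomly chosen coordinates. Write $P(\pi)$ for the permutation matrix of $\pi$. We use the following result, which builds on the expanders of Kassabov (2007).

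**Theorem 5.4** (Chen et al., 2024, Theorem 1.1). *There is an absolute constant $c_0>0$ such that, for all $d\ge4$ and $n\ge1$, a random reversible gate $\pi$ and a uniformly random even permutation $\pi'$ of $\{0,1\}^d$ satisfy*
$$\big\|\mathrm EP(\pi)^{\otimes n}-\mathrm EP(\pi')^{\otimes n}\big\|_{\mathrm{op}}\le1-c_0d^{-3}.$$

**Proof of Theorem 4.3.** (i) Given $K$, the classifier $f$ is uniform on the sphere $\Omega$ of radius $K$ around $h_0$. We may assume $0<K<m$. Identify $f\in\Omega$ with the $K$-element set $Y$ on which it differs from $h_0$. For a permutation $\pi$ of $X$, put
$$\tau_\pi f:=h_0\cdot(h_0\circ\pi)\cdot(f\circ\pi).$$
This bijection of $\mathcal S(X)$ preserves distances, and it acts on $\Omega$ by $Y\mapsto\pi^{-1}(Y)$.

Regard a function on $K$-element sets as a symmetric function on $X^K$ that vanishes on tuples with repeated entries. This embedding commutes with permutations of $X$ and multiplies all norms by the same factor. Even permutations act transitively on $K$-element sets, so averaging over them annihilates functions with mean zero. By Theorem 5.4 with $n=K$, averaging over one random gate contracts the norms of such functions by the factor $1-c_0d^{-3}$. Hence (M2) holds when $\pi$ is a composition of $\lceil d^3/c_0\rceil$ independent gates.

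Each gate is computed by signum units with $O(1)$ parameters, and the coordinates it does not touch need no units. Given a network for $h$, place these units before it. Redirect each connection leaving an input coordinate so that it reads the final value of that coordinate, adjusting weights and biases for the $\pm1$ encoding. This computes $h\circ\pi$. Then append signum networks for $h_0$ and $h_0\circ\pi$, and two products (8).

The analog depth does not increase, and $O(d^3+W_0)$ parameters have been added. So (M1) holds. Theorem 3.1 and Lemma 5.3 now give (2) and (3) as before.

(ii) Put $\mathcal H=\mathcal M_\psi(L,V)$ and $Z=Z_V$. Let $h_f\in\mathcal H$ be a nearest element to $f$, and let $D=\operatorname{dist}(h_f,h_0)$. Since $h_0\in\mathcal H$, at least half of the $D$ points where $h_f\ne h_0$ have reversed labels. With $\gamma=2(1/2-p)^2$, Hoeffding's inequality and a union bound give $\mathrm P[D\ge t]\le e^{-\gamma t}\operatorname{card}\mathcal H$. Therefore
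$$\mathrm ED\le(1+\ln\operatorname{card}\mathcal H)/\gamma\le pm/4,$$
by Lemma 5.3, provided that $c_p$ is small enough.

Let $\xi_x$ be the indicator of $f(x)\ne h_0(x)$. By independence,
$$\operatorname{Cov}(Z,\xi_x)=(1-p)\,\mathrm E\big[\xi_x\,(Z(f)-Z(f^x))\big].$$
The difference $Z(f)-Z(f^x)$ is always at least $-1$. It equals 1 when $\xi_x=1$ and $h_f(x)=h_0(x)$. Summing over $x$, we get
$$\operatorname{Cov}(Z,K)\ge(1-p)(pm-2\,\mathrm ED)\ge\tfrac12p(1-p)m .$$
Since $\operatorname{Var}K=p(1-p)m$, the Cauchy–Schwarz inequality proves (ii). □

### 5.6. Hashing and proof of Corollary 4.4

We use two published results.

1. There is a pairwise independent family of maps $\{0,1\}^n\to\{0,1\}^n$ with uniform marginals, each computed by a circuit with $O(n)$ gates (Ishai, Kushilevitz, Ostrovsky, & Sahai, 2008).
2. Let $g$ be a pairwise independent map into $\{0,\dots,M-1\}$ with uniform marginals, and let $t$ be independent of $g$ and uniform on this set. For every nonempty finite set $Y$, the number of $x\in Y$ with $g(x)\le t$ is odd with probability at least $\big(1-(\operatorname{card}Y/M)^2\big)/8$ (Thorup, 2018, Theorem 3 of the arXiv version).

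Take $n=d+1$ and $M=2^{d+1}$, padding inputs with a zero. With probability $1/2$, let $s\equiv1$. Otherwise, let $s(x)=-1$ exactly when $g(x)\le t$. Then $0\le\mathrm E\chi_Y(s)\le29/32$ for every nonempty $Y\subset X$, and $s$ is computed by $O(d)$ gates. Multiplication by a bounded number of independent copies of $s$ satisfies (M2). So the scale of circuits is $O(d)$-mixing.

In a ternary ReLU network, the argument $v$ of the output unit is an integer. Hence $\rho_1(1-\rho_1(-v))$ is the indicator of the output $+1$, and it costs two additional parameters. On bits $y,y'$, negation is $\rho_1(1-y)$ and conjunction is $\rho_1(y+y'-1)$. A final bit $y$ is output as $\operatorname{sgn}(y-1)$. So circuits are simulated with a constant factor of overhead, and ternary networks also form an $O(d)$-mixing scale.

In both models, the constants belong to $\mathcal H_1$. Counting descriptions gives
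$$\ln\operatorname{card}\mathcal H_W\le\min\big(CW\ln(W+d),\,m\ln2\big)\le CWd .$$
Theorem 3.1 and Proposition 3.2 now give (2), (3), and (4). The bound on the standard deviation follows by summing the tails in (2) with $r=0$. □

## 6. Discussion

Enlarging a deep network moves its typical error on a random classifier away from the error of guessing, which is why bounds based on growth functions weaken. The error nevertheless becomes more predictable. For the classes in Theorem 4.2, its fluctuations decrease like $\sqrt{m/W}$, up to logarithmic factors and for most sizes.

Theorem 4.3 shows that the uniform probability is special. Under biased noise, fluctuations of order $\sqrt m$ persist, and the bound (3) holds once the number of reversed labels is known. This parallels lossy compression, where the dispersion of a binary source vanishes for equiprobable bits (Kostina & Verdú, 2012). That result concerns optimally chosen codebooks, whereas here the codebook is imposed by the network.

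Our results have three limitations. First, the upper bound (3) is an average over sizes, and we have not excluded exceptional sizes with larger windows. The bounds (2) and (4) have no such exceptions. Second, (3) and (4) differ by logarithmic factors, and we do not know whether the window in (2) can be reduced to a constant.

Third, each mixing step adds layers, so the method does not apply when the total depth is fixed. For networks built only from ReLU units with real weights, it controls the least size but does not improve on (1) for the error, because additional analog layers increase the growth function too quickly. The example in Section 4.3 shows that superconcentration can fail with one hidden layer. Whether it holds at some fixed depth remains open.
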